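# POLYNOMIAL RANK IS NECESSARY IN SECOND-ORDER MOMENT RELAXATIONS OF DENSE GAUSSIAN BINARY QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank semidefinite solvers are often tested on the second-order moment relaxation of a binary quadratic program with $q$ variables and independent standard Gaussian coefficients. After normalization, the optimal value of this relaxation tends to $2$. We prove that, with high probability, every feasible point of rank $o((q/\log q)^{1/3})$ has value at most $\sqrt{8/3}+o(1)\approx1.633$. In the first-order relaxation, by contrast, a constant rank gives any fixed accuracy. We also prove that, at every fixed order $d\ge2$, all optimal solutions have rank at least $q^{11/27-o(1)}$ with high probability. Finally, for every fixed $d\ge3$, we show that $q^{1/3+o(1)}$ is the smallest dimension that can carry almost all of the trace of the correlation matrix of an asymptotically optimal solution. The main tool is a compression lemma: the Gram vectors of all feasible points of rank $k$ can be drawn, up to a small error, from $\exp(O(k^3\log q))$ fixed sets that almost satisfy the triangle inequalities.

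**Key words.** moment-SOS hierarchy, binary quadratic programming, rank lower bound, Burer-Monteiro factorization, Sherrington-Kirkpatrick model

**AMS subject classifications.** Primary, 90C22; Secondary, 90C23, 60G15

## 1. Introduction.

We study moment relaxations of the dense binary quadratic program

$$\text{(BQP)}\qquad \begin{cases}\min\limits_{x\in\mathbb R^q} & x^\intercal Qx+c^\intercal x\\ \text{s.t.} & x_a^2=1,\quad a=1,\dots,q,\end{cases}$$

where $Q$ is symmetric and the numbers $Q_{ab}$ ($a\le b$) and $c_a$ are independent standard Gaussians.

A *pseudoexpectation of order $d$* is a linear functional $L$ on polynomials of degree at most $2d$, taken modulo the relations $x_a^2=1$, such that $L(1)=1$ and $L(f^2)\ge0$ whenever $\deg f\le d$. Its moment matrix $S(L)$ is indexed by the multilinear monomials of degree at most $d$. It is positive semidefinite, has unit diagonal, and contains the *correlation matrix* $R(L)=L(xx^\intercal)$ as a principal submatrix. The relaxation of order $d$ maximizes the normalized value

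$$e(L):=-q^{-3/2}L(x^\intercal Qx+c^\intercal x).$$

The case $d=2$ is a principal benchmark for the Riemannian solvers of Wang and Hu [24] and of Wang, Hu and Xia [25]. These solvers use the Burer-Monteiro factorization $S=YY^\intercal$ [5], with $p$ columns in $Y$. The standing hypothesis of [25, Assumption 1.1] is that some optimal $S$ has low rank. The initial size suggested there is $p=2$, or a logarithmic size motivated by [21]. The experiments are very successful, and recent convergence theory treats relaxations with a rank-one solution [12]. We ask how large $p$ must be as $q$ grows.

For $d=1$, a small $p$ gives a good approximation. Restricting the rank to $p$ costs only $O(1/p)$ in normalized value, even at local optima [16, 18]. Exact optima need more: Bhardwaj and Narayanan [4] prove a polynomial rank bound for the first-order Max-Cut relaxation of dense random graphs; see also [26].

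For $d\ge2$, the optimal value is understood. It tends to $2$ for $d=2$ [14, 17] and up to a small polynomial order [9], whereas the normalized optimum of (BQP) tends to about $1.526$ [22]. Rank one is therefore eventually impossible. These results leave open whether a large constant rank, or a logarithmic rank, is almost as good as full rank. Constraints on low-rank second-order moments were studied in [1], particularly for equiangular tight frames.

We obtain the following results, each with probability tending to one as $q\to\infty$.

• Every feasible point of order $d\ge2$ and rank $o((q/\log q)^{1/3})$ has value at most $\sqrt{8/3}+o(1)$ (Theorem 5.1). Thus the $O(1/p)$ guarantee has no second-order analogue. The conclusion persists for factorized points whose feasibility residue is at most $q^{-21}$.

• For $d\ge2$ and $\sqrt{\log q/q}\le\varepsilon\le1/3$, the value $2-\varepsilon$ requires rank at least a constant times $(q/(\varepsilon\log q))^{1/3}$. Consequently, for every $\eta>0$ there is $\delta>0$ such that all optimal solutions of orders $2\le d\le q^\delta$ have rank at least $q^{11/27-\eta}$ (Corollary 5.2).

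• For fixed $d\ge3$ and $\eta>0$, there is a solution of value $2-o(1)$ whose correlation matrix has a fraction $1-o(1)$ of its trace in $q^{1/3+\eta}$ dimensions. No such solution exists for $q^{1/3-\eta}$ dimensions (Theorem 6.1).

We do not know whether the exponents in the first two statements are optimal. All three statements are asymptotic, so they are compatible with the experiments in [24, 25].

The mechanism behind the first statement is as follows. Comparison with a Gaussian field shows that the Gram vectors of a nearly optimal $R(L)$ must be free to follow almost arbitrary directions. A fixed set that satisfies the triangle inequalities cannot do this. The difficulty is that the set may depend on $Q$. At rank $k$, however, the $q$ equations $x_a^2=1$ are linear consequences of about $k^2$ of them. The set is then determined by about $k^3$ numbers, which is few enough for a union bound.

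Section 2 fixes notation. Section 3 proves the compression lemma, and Section 4 contains the Gaussian estimates. The rank bounds are derived in Section 5 and the sharp threshold in Section 6. Section 7 lists open questions.

## 2. Notation and preliminaries.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm. Throughout, $q$ is sufficiently large, and "w.h.p." means with probability tending to one. The positive constants $c_0,C$ may change between occurrences. They are absolute, except in Section 6.2.

For $\deg f\le d$, put $\|f\|_L=L(f^2)^{1/2}$. This seminorm obeys the Cauchy-Schwarz inequality. Monomials have seminorm one, so $\|f\|_L$ is at most the sum of the absolute values of the coefficients of $f$. Also $\|x_af\|_L=\|f\|_L$ if $\deg f<d$.

Let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $R(L)$, which sum to $q$. Define

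$$r(L):=\#\{i:\lambda_i>q^{-20}\},\qquad \tau_k(L):=(\lambda_1+\dots+\lambda_k)/q .$$

Then $1\le r(L)\le\operatorname{rank}R(L)\le\operatorname{rank}S(L)$.

Let $D_0$ be an independent diagonal matrix with independent standard Gaussian diagonal entries. Then $J=-(Q+D_0)/\sqrt q$ belongs to the Gaussian orthogonal ensemble, and $\mathbb E\langle J,A\rangle\langle J,B\rangle=2\langle A,B\rangle/q$ for symmetric $A,B$. Since $|L(x_a)|\le1$, w.h.p.

$$\bigl|e(L)-\langle J,R(L)\rangle/q\bigr|\le2q^{-1/2}\quad\text{for all }L. \tag{2.1}$$

The eigenvector frame of $J$ is uniformly distributed. In probability, $\|J\|_{\rm op}\to2$, and the $k$th largest eigenvalue of $J$ tends to $2$ if $k=o(q)$.

We use Gaussian concentration and the Sudakov-Fernique inequality [23]. The latter says that, of two centered Gaussian processes, the one with larger mean-square increments has the larger expected supremum.

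We also use the orthonormal Hermite polynomials $h_\alpha$ and the noise operator $T_\gamma f(z)=\mathbb E_{z'}f(\gamma z+\sqrt{1-\gamma^2}z')$, which multiplies $h_\alpha$ by $\gamma^{|\alpha|}$. Gaussian hypercontractivity [19] states that $\|T_\gamma f\|_{1+\gamma^{-2}}\le\|f\|_2$ for $0<\gamma\le1$, where subscripts denote Gaussian Lebesgue norms. Hence $\|f\|_\theta\le\theta^{j/2}\|f\|_2$ if $\theta\ge2$ and $f$ has pure Hermite degree $j$.

Finally, we need the following standard fact.

LEMMA 2.1. *A nonempty finite family of vectors spanning at most $m$ dimensions contains $m$ members, possibly repeated, such that every member is a linear combination of them with coefficients in $[-1,1]$.*

*Proof.* Take a basis of maximal volume from the family and apply Cramer's rule. ∎

## 3. Compressing low-rank pseudoexpectations.

Call a set $\mathcal W\subset\mathbb R^k$ *triangular* if $\mathcal W=-\mathcal W$, its elements have norm at most $2$, and

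$$1+\langle u,v\rangle+\langle v,w\rangle+\langle w,u\rangle\ge-q^{-2}\qquad\text{for all }u,v,w\in\mathcal W. \tag{3.1}$$

The next lemma is deterministic.

LEMMA 3.1. *For $1\le k\le q$, there is a family of at most $\exp(Ck^3\log q)$ pairs $(\Sigma,\mathcal W)$, with $\mathcal W\subset\mathbb R^k$ triangular, $\Sigma\succeq0$ and $\operatorname{Tr}\Sigma\le1+q^{-2}$, having the following property. For every pseudoexpectation $L$ of order at least two with $r(L)\le k$, there are a pair in the family and a matrix $V\in\mathbb R^{q\times k}$ with rows in $\mathcal W$ such that*

$$\max_{a,b}\bigl|R(L)_{ab}-(VV^\intercal)_{ab}\bigr|\le q^{-2},\qquad \|V^\intercal V/q-\Sigma\|\le q^{-2}. \tag{3.2}$$

*Proof.* We first attach a short list of numbers to each $L$. Let $R'$ be the part of $R(L)$ corresponding to eigenvalues greater than $q^{-20}$. Apply Lemma 2.1 to its rows. This gives indices $a_1,\dots,a_k$ and vectors $w_a\in[-1,1]^k$ such that

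$$R'(a,:)=\sum_i w_{ai}R'(a_i,:).$$

Put $y=(x_{a_1},\dots,x_{a_k})$ and $\ell_a=\langle w_a,y\rangle$. The coefficient vector of $x_a-\ell_a$ lies in $\ker R'$ and has norm at most $2q$. Since $\ell_a^2-1=(\ell_a-x_a)(\ell_a+x_a)$, we obtain

$$\|x_a-\ell_a\|_L\le2q^{-9},\qquad \|\ell_a^2-1\|_L\le4q^{-8}. \tag{3.3}$$

Apply Lemma 2.1 again, now to the vectors $(w_aw_a^\intercal,1)$. With $m=k^2+1$, there are indices $b_1,\dots,b_m$ and coefficients $\kappa_{aj}\in[-1,1]$ such that

$$\langle w_a,z\rangle^2-1=\sum_{j=1}^m\kappa_{aj}\bigl(\langle w_{b_j},z\rangle^2-1\bigr) \tag{3.4}$$

identically in $z\in\mathbb R^k$. The *fingerprint* of $L$ consists of

$$\Gamma=L(yy^\intercal),\qquad \Omega=\frac1q\sum_aw_aw_a^\intercal,\qquad (w_{b_1},\dots,w_{b_m}).$$

It is a list of at most $4k^3$ numbers in $[-1,1]$.

Partition the cube of such lists into cells of side $q^{-12}$. There are at most $\exp(Ck^3\log q)$ cells. For every cell that contains a fingerprint, fix one pseudoexpectation $L^\circ$ whose fingerprint lies in it, and mark its data with $\circ$. Define

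$$\Sigma=(\Gamma^\circ)^{1/2}\Omega^\circ(\Gamma^\circ)^{1/2},$$

$$\mathcal W=\bigl\{(\Gamma^\circ)^{1/2}w:\ w\in[-1,1]^k,\ \|\langle w,y^\circ\rangle^2-1\|_{L^\circ}\le q^{-5}\bigr\}.$$

We check that $\mathcal W$ is triangular. It is symmetric. If two of its elements come from linear forms $f_1,f_2$ of the type $\langle w,y^\circ\rangle$, their inner product is $L^\circ(f_1f_2)$. In particular, all squared norms are at most $1+q^{-5}$. For three such forms, put $B=1+f_1f_2+f_2f_3+f_3f_1$. Direct expansion gives

$$B^2-4B=\sum_{\rm cyclic}(f_1^2-1)(1+f_2^2+2f_2f_3).$$

In each summand, the first factor has seminorm at most $q^{-5}$ and the second at most $4q^2$. Since $L^\circ(B^2)\ge0$, it follows that $L^\circ(B)\ge-3q^{-3}$. This proves (3.1).

Now let $L$ have its fingerprint in the cell of $L^\circ$. By (3.3) for $L^\circ$ and the closeness of the two fingerprints,

$$\|\langle w_{b_j},y^\circ\rangle^2-1\|_{L^\circ}\le4q^{-8}+2k^2q^{-12}\le6q^{-8}.$$

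Substitute $z=y^\circ$ in the identity (3.4) for $L$. For *every* $a$, this gives

$$\|\langle w_a,y^\circ\rangle^2-1\|_{L^\circ}\le6mq^{-8}\le q^{-5}.$$

Hence $v_a:=(\Gamma^\circ)^{1/2}w_a$ belongs to $\mathcal W$. Let $V$ have these rows.

The number $\langle v_a,v_b\rangle$ differs from $w_a^\intercal\Gamma w_b=L(\ell_a\ell_b)$ by at most $k^2q^{-12}$. By (3.3), the latter differs from $R(L)_{ab}$ by at most $5q^{-9}$. Moreover,

$$\|V^\intercal V/q-\Sigma\|\le\|\Gamma^\circ\|_{\rm op}\|\Omega-\Omega^\circ\|\le k^2q^{-12}.$$

This proves (3.2). Taking $L=L^\circ$ also gives the bound on $\operatorname{Tr}\Sigma$. ∎

## 4. Gaussian estimates.

The first lemma replaces the quadratic objective by a linear one. Comparison with a process that is linear in the rows is also used for the first-order relaxation in [4].

LEMMA 4.1. *Let $k\le q$, and fix $M$ deterministic pairs $(\Sigma_i,\mathcal C_i)$. Here $\Sigma_i\succeq0$, and $\mathcal C_i$ is a nonempty set of matrices $V\in\mathbb R^{q\times k}$ with rows $v_a$ of norm at most $2$ and $\|V^\intercal V/q-\Sigma_i\|\le q^{-2}$. For independent standard Gaussian vectors $z_a\in\mathbb R^k$, put*

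$$\omega_i=\mathbb E\sup_{V\in\mathcal C_i}\frac1q\sum_a\langle v_a,\Sigma_i^{1/2}z_a\rangle .$$

*With probability at least $1-q^{-2}$, for all $i$ and all $V\in\mathcal C_i$,*

$$\frac1q\langle J,VV^\intercal\rangle\le2\omega_i+2(\|\Sigma_i\|+q^{-2})\sqrt{\frac{\log(q^2M)}q}+\frac Cq. \tag{4.1}$$

*Proof.* Fix a pair and drop its index. Set

$$X_V=\langle J,VV^\intercal\rangle,\qquad Z_V=2\sum_a\langle v_a,\Sigma^{1/2}z_a\rangle,\qquad O_{VW}=V^\intercal W/q.$$

The covariances of these processes are $2q\|O_{VW}\|^2$ and $4q\langle O_{VW},\Sigma\rangle$. Therefore

$$\begin{aligned}&\mathbb E(X_V-X_W)^2-\mathbb E(Z_V-Z_W)^2\\&\qquad=2q\bigl(\|O_{VV}-\Sigma\|^2+\|O_{WW}-\Sigma\|^2-2\|O_{VW}-\Sigma\|^2\bigr)\le4q^{-3}.\end{aligned}$$

Choose a $q^{-3}$-net inside $\mathcal C$ with $\exp(O(q^2\log q))$ points. Passing to the net changes $\mathbb E\sup X_V$ by $o(1)$. On the net, add an independent $\mathcal N(0,2q^{-3})$ variable to each $Z_V$. This increases the expected supremum by $o(1)$, and the new increments dominate those of $X$. The Sudakov-Fernique inequality gives $\mathbb E\sup X_V/q\le2\omega+C/q$.

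Each $X_V/q$ has variance at most $2(\|\Sigma\|+q^{-2})^2/q$. Gaussian concentration of the supremum and a union bound over $i$ finish the proof. ∎

The next lemma applies the triangle inequality to rotated Gaussian vectors, as is done in the study of noise sensitivity [13].

LEMMA 4.2. *Let $z$ be standard Gaussian and $\Sigma\succeq0$.*

*(i) If $\mathcal W$ is nonempty and triangular, then*

$$\mathbb E\sup_{v\in\mathcal W}\langle v,\Sigma^{1/2}z\rangle\le\sqrt{\tfrac23(1+q^{-2})\operatorname{Tr}\Sigma}.$$

*(ii) If $\operatorname{Tr}\Sigma\le1$, then $\mathbb E\|\Sigma^{1/2}z\|\le1-c_0\|\Sigma\|^2$.*

*Proof.* (i) It suffices to treat finite symmetric subsets of $\mathcal W$. Choose a measurable maximizer $\varphi(z)$ that is odd almost everywhere. Let $W_j$ be the squared $L^2$ norm of its Hermite component of degree $j$, so that $W_j=0$ for even $j$.

Take jointly Gaussian standard vectors $z_1,z_2,z_3$ with cross-covariances $-I/2$. For $i\ne i'$,

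$$\mathbb E\langle\varphi(z_i),\varphi(z_{i'})\rangle=\sum_{j\text{ odd}}(-1/2)^jW_j\le-W_1/2.$$

Averaging (3.1) gives $W_1\le\frac23(1+q^{-2})$. Only the linear component of $\varphi$ correlates with $z$, so $\mathbb E\langle\varphi(z),\Sigma^{1/2}z\rangle\le\sqrt{W_1\operatorname{Tr}\Sigma}$.

(ii) Let $X=\|\Sigma^{1/2}z\|^2$. Then $\mathbb EX\le1$ and $\operatorname{Var}X=2\|\Sigma\|^2$. Hypercontractivity and Hölder's inequality give

$$\mathbb E|X-1|\ge\tfrac12\mathbb E|X-\mathbb EX|\ge c_0\|\Sigma\|.$$

The claim follows from

$$2-2\mathbb E\sqrt X\ge\mathbb E(\sqrt X-1)^2\ge\frac{(\mathbb E|X-1|)^2}{\mathbb E(1+\sqrt X)^2}\ge\frac{(\mathbb E|X-1|)^2}4. \qquad ∎$$

## 5. The rank bounds.

THEOREM 5.1. *There are absolute constants $c_0,C>0$ such that, w.h.p., the following hold simultaneously for all pseudoexpectations $L$ of order at least two.*

*(i) The value satisfies*

$$e(L)\le\sqrt{\frac83}+C\sqrt{\frac{r(L)^3\log q}q}.$$

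*(ii) If $e(L)\ge2-\varepsilon$ and $\sqrt{\log q/q}\le\varepsilon\le1/3$, then*

$$\operatorname{rank}S(L)\ge r(L)\ge c_0\Bigl(\frac q{\varepsilon\log q}\Bigr)^{1/3}.$$

*Proof.* For each $k\le q$, we apply Lemma 4.1 to two families. The total failure probability is at most $2/q$. We also assume (2.1) and $\|J\|_{\rm op}\le3$. Given $L$, write $k=r(L)$ and $s=\|R(L)\|/q$, so that $q^{-1/2}\le s\le1$.

The first family comes from Lemma 3.1. The class of a pair $(\Sigma,\mathcal W)$ consists of all $V$ with rows in $\mathcal W$ and $\|V^\intercal V/q-\Sigma\|\le q^{-2}$. For the pair assigned to $L$, (3.2) gives $\|\Sigma\|=s+O(q^{-2})$ and $|\langle J,R(L)-VV^\intercal\rangle|/q\le3q^{-3/2}$. By Lemma 4.2(i),

$$e(L)\le\sqrt{8/3}+Cs\sqrt{k^3\log q/q}+Cq^{-1/2}. \tag{5.1}$$

This proves (i).

For the second family, let $U$ contain $k$ orthonormal leading eigenvectors of $R(L)$, and put

$$\Sigma_L=\operatorname{Diag}(\lambda_1,\dots,\lambda_k)/q,\qquad V=\sqrt q\,U\Sigma_L^{1/2}. \tag{5.2}$$

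The rows of $V$ have norm at most one, because $VV^\intercal\preceq R(L)$. Round the entries of $\Sigma_L=V^\intercal V/q$ down to multiples of $q^{-3}$, and group the matrices $V$ by the result $\Sigma$. This produces at most $(q^3+1)^k$ *spectral classes*. Since $k=r(L)$, the discarded eigenvalues are at most $q^{-20}$. Lemma 4.2(ii) gives

$$e(L)\le2-c_0s^2+Cs\sqrt{k\log q/q}+Cq^{-1/2}. \tag{5.3}$$

To prove (ii), we may assume $k\le(q/(\varepsilon\log q))^{1/3}$. The lower bound on $\varepsilon$ then implies $k\log q/q\le\varepsilon$. Thus (5.3) yields $s^2\le C\varepsilon$. Substituting in (5.1), we get

$$\frac53-\sqrt{\frac83}-Cq^{-1/2}\le C\sqrt{\varepsilon k^3\log q/q}.$$

The left side exceeds $0.03$ for large $q$, which proves (ii). ∎

COROLLARY 5.2. *For every $\eta>0$ there is $\delta>0$ such that, w.h.p., for all $2\le d\le q^\delta$, every optimal solution of the relaxation of order $d$ has rank at least $q^{11/27-\eta}$.*

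*Proof.* We may assume $\eta<1/3$. Let $k=\lceil q^{2/3+\eta}\rceil$. We use two published results.

First, let $P$ project onto a uniformly random $k$-dimensional subspace. The Planted Boolean Vector theorem of Ghosh, Jeronimo, Jones, Potechin and Rajendran [9] provides $\delta=\delta(\eta)>0$ such that, w.h.p., some pseudoexpectation of order $\lfloor q^\delta\rfloor$ satisfies $L(x^\intercal Px)=q$.

Second, by eigenvalue rigidity [8], the $k$th largest eigenvalue of $J$ is w.h.p. at least $2-C(k/q)^{2/3}$.

Let $P$ project onto the leading $k$ eigenvectors of $J$. These two results and (2.1) show that the optimal value is at least $2-Cq^{-2/9+2\eta/3}$ for all $d\le q^\delta$. Now apply Theorem 5.1(ii). ∎

*Remark* 5.3. Theorem 5.1 also covers accurate iterates of a factorized method. In the notation of [25], let $\mathcal A^*(y)$ be the second-order moment matrix of a vector $y$, with diagonal entries $y_1$. Suppose that $Y$ has $p$ columns and unit rows, and that $\|\mathcal A^*(y)-YY^\intercal\|\le\nu:=q^{-21}$. Then

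$$\frac{\mathcal A^*(y)+\nu I}{y_1+\nu}$$

is a feasible moment matrix whose $(p+1)$st eigenvalue is at most $2\nu$. By interlacing, it has $r(L)\le p$. Its normalized value differs from that of $y$ by $o(1)$ w.h.p. Hence no choice of penalty rule or subproblem solver can reach this accuracy and a value above $1.64$ with $p=o((q/\log q)^{1/3})$.

## 6. A sharp threshold for the effective dimension.

We now allow $R(L)$ to have any rank, and ask only that most of its trace lie in $k$ dimensions.

THEOREM 6.1. *Let $k=k(q)\le q$.*

*(i) If $k^3\log q=o(q)$, then w.h.p., uniformly over all pseudoexpectations $L$ of order at least three,*

$$e(L)\le\frac{11}6+C(1-\tau_k(L))+o(1).$$

*(ii) Fix $d\ge1$ and $\eta>0$. If $k\ge q^{1/3+\eta}$, then w.h.p. some pseudoexpectation $L$ of order $d$ has $\tau_k(L)=1-o(1)$ and $e(L)=2-o(1)$.*

**6.1. Below the threshold.** The argument uses concentration of empirical polynomial moments, as in the hypercontractivity certificates of [2].

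*Proof of Theorem 6.1(i).* Form the spectral classes (5.2), using only pseudoexpectations of order at least three. Since $R(L)-VV^\intercal\succeq0$, w.h.p.

$$\langle J,R(L)-VV^\intercal\rangle/q\le3(1-\tau_k(L)).$$

In a class with matrix $\Sigma$, we have $\tau_k(L)=\operatorname{Tr}\Sigma+O(q^{-2})$. The last two terms of (4.1) are $o(1)$. It therefore suffices to prove, uniformly over the classes,

$$\omega\le\frac{11}{12}+C(1-\operatorname{Tr}\Sigma)+o(1). \tag{6.1}$$

Let $h(z)$ list the orthonormal Hermite polynomials of degree at most three on $\mathbb R^k$. Then $\mathbb Ehh^\intercal=I$ and $\|h(z)\|^2\le C(k+\|z\|^2)^3$. Rudelson's inequality for isotropic random vectors [20] gives

$$\mathbb E\Bigl\|\frac1q\sum_ah(z_a)h(z_a)^\intercal-I\Bigr\|_{\rm op}\le C\sqrt{\frac{(k+\log q)^3\log q}q}=o(1). \tag{6.2}$$

We work on an event of probability $1-o(1)$ on which this operator norm is $o(1)$.

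Given $L$ in the class, put

$$\zeta=U^\intercal x/\sqrt q,\qquad u=\|\zeta\|^2,\qquad t_a=\langle z_a,\zeta\rangle.$$

By (5.2), $L(x_a\zeta)=\Sigma_L^{1/2}v_a$. Consequently,

$$\frac1q\sum_a\langle v_a,\Sigma^{1/2}z_a\rangle=\frac1q\sum_aL(x_at_a)+o(1). \tag{6.3}$$

Both $u$ and $1-u$ are sums of squares of linear forms modulo $x_a^2=1$. Thus $L(u^i(1-u)^j)\ge0$ for $i+j\le3$. Since $L(u)=\tau_k(L)$, it follows that

$$0\le1-L(u^j)\le j(1-\tau_k(L)),\qquad j=1,2,3.$$

Write $[f(x,t)]=q^{-1}\sum_aL(f(x_a,t_a))$. For a fixed univariate polynomial $P$ of degree at most three, expand $P(\langle z,\zeta\rangle)$ in the basis $h(z)$. The coefficients have degree at most three in $x$, so their Gram matrix under $L$ is positive semidefinite. On our event, therefore,

$$[P(t)^2]=(1+o(1))\,L\bigl(\mathbb E_zP(\langle z,\zeta\rangle)^2\bigr).$$

The expectation on the right is a polynomial in $u$ of degree at most three. Up to errors $O(1-\tau_k(L))+o(1)$, we obtain

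$$[t^2]=1,\qquad[(t^2-1)^2]=2,\qquad[t^2(t^2-1)^2]=10.$$

Since $t^2-1=(t-x)(t+x)$, the Cauchy-Schwarz inequality gives

$$[(t^2-1)^2]^2\le[(t-x)^2]\,[(t+x)^2(t^2-1)^2]\le2[(t-x)^2]\,[(1+t^2)(t^2-1)^2].$$

Up to errors of the same form, $[(t-x)^2]\ge1/6$, and hence $[xt]\le11/12$. By (6.3), this bounds the supremum in the definition of $\omega$ on our event.

That supremum is always at most $(q^{-1}\sum_a\|\Sigma^{1/2}z_a\|^2)^{1/2}$, whose second moment is at most one. The complementary event therefore contributes $o(1)$. This proves (6.1). ∎

**6.2. Above the threshold.** We may assume $\eta<1/3$ and, by monotonicity of $\tau_k$, that $k=\lceil q^{1/3+\eta}\rceil$. For a standard Gaussian matrix $G\in\mathbb R^{q\times k}$, define

$$H(G,x)=\|G^\intercal x\|^2/q^2,\qquad w(G)=\max_{L\text{ of order }d}L(H(G,x)).$$

We shall prove that $w(G)\to1$ in probability.

Fix $\varepsilon,\rho\in(0,1)$. Constants in this subsection may depend on $d,\eta,\varepsilon,\rho$. Let $t$ be a symmetric random variable with

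$$t^2=\begin{cases}1-\varepsilon&\text{with probability }2/(2+\varepsilon^2),\\1+2/\varepsilon&\text{otherwise.}\end{cases}$$

Its first five moments are those of a standard Gaussian. Define a planted law for $(G,x)$ as follows. Draw a uniform unit vector $\xi\in\mathbb R^k$, independent copies $t_a$ of $t$, and independent standard Gaussian vectors $z_a$. Set

$$x_a=\operatorname{sign}t_a,\qquad G(a,:)^\intercal=t_a\xi+(I-\xi\xi^\intercal)z_a .$$

We write $\mathbb E_{\rm pl}$ for expectation under this law. Other expectations and norms of functions of $G$ refer to the standard Gaussian law.

This moment-matching construction follows [6, 7]. The functional below is the pseudocalibration of [3]. Replacing a semidefinite certificate by low-degree squares is the strategy of [10, 15]; see also [11]. We carry out the replacement by a short iteration.

Put

$$K=\lceil\log^2q\rceil,\qquad D=4K^2,\qquad\beta=\rho^{1/K},\qquad\theta'=\frac{1+1/\beta}2.$$

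The conjugate exponent of $\theta'$ is $\theta=(1+\beta)/(1-\beta)=O(K)$. For sets $I\subset\{1,\dots,q\}$ with $|I|\le2d$, write $x^I=\prod_{a\in I}x_a$ and define

$$F_I=\sum_{|\alpha|\le D}\mathbb E_{\rm pl}[x^Ih_\alpha(G)]\,h_\alpha,\qquad\Lambda_\gamma\Bigl(\sum_If_I(G)x^I\Bigr)=\sum_I\mathbb E[f_I\,T_\gamma F_I],$$

where $0<\gamma\le1$. If $f=\sum_If_Ix^I$ is a polynomial of degree at most $D$ in $G$, then

$$\Lambda_\gamma(f)=\mathbb E_{\rm pl}\,f\bigl(\gamma G+\sqrt{1-\gamma^2}\,G',x\bigr), \tag{6.4}$$

with $G'$ an independent standard Gaussian matrix.

LEMMA 6.2. *We have $\|F_I\|_\theta\le C$ for all $|I|\le2d$, and $\|F_\emptyset-1\|_2=o(1)$.*

*Proof.* Given $t_a$ and $\xi$, the mean of a Hermite polynomial $h_\alpha$ of degree $i$ in row $a$ is $h_i(t_a)\sqrt{i!/\alpha!}\,\xi^\alpha$. The rows are independent given $\xi$. By the multinomial theorem, the component $F_{I,j}$ of degree $j\le D$ satisfies

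$$\|F_{I,j}\|_2^2=\mathbb E\langle\xi,\xi'\rangle^j\cdot\bigl(\text{coefficient of }z^j\text{ in }\phi(z)^{|I|}\psi(z)^{q-|I|}\bigr).$$

Here $\xi'$ is an independent copy of $\xi$, and

$$\phi(z)=\sum_i\bigl(\mathbb E[\operatorname{sign}(t)h_i(t)]\bigr)^2z^i,\qquad\psi(z)=\sum_i\bigl(\mathbb Eh_i(t)\bigr)^2z^i .$$

The coefficients of these series are nonnegative. They are bounded, by Cramér's inequality $|h_i(t)|\le Ce^{t^2/4}$. Moment matching gives $\psi(z)=1+O(z^6)$. Thus $\phi(z)^{|I|}\psi(z)^{q-|I|}\le C$ at $z=q^{-1/6}$.

Using $\mathbb E\langle\xi,\xi'\rangle^j\le(j/k)^{j/2}$, we find

$$\|F_{I,j}\|_2^2\le Cq^{j/6}(j/k)^{j/2}\le C(Dq^{-\eta})^{j/2}.$$

By hypercontractivity, $\|F_{I,j}\|_\theta\le C(\theta^2Dq^{-\eta})^{j/4}$. Since $\theta^2Dq^{-\eta}\to0$ and $F_{\emptyset,0}=1$, both claims follow by summation. ∎

Let $\mu(x)$ be the vector of the $N\le(q+1)^d$ multilinear monomials of degree at most $d$.

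LEMMA 6.3. *Uniformly over measurable matrix functions with $0\preceq A(G)\preceq I$, we have $\Lambda_\rho(\mu^\intercal A\mu)\ge-o(1)$.*

*Proof.* Abbreviate $\Lambda_\gamma(\mu^\intercal A\mu)$ to $\Lambda_\gamma[A]$. For any matrix function $A$, Lemma 6.2 and Hölder's inequality give

$$|\Lambda_\gamma[A]|\le CN^2\max_{i,j}\|A_{ij}\|_{\theta'}. \tag{6.5}$$

Given $0\preceq A\preceq I$, put $B=T_\beta A$ and $A'=4(B-B^2)$. Then $0\preceq B\preceq I$ and $0\preceq A'\preceq I$. Moreover,

$$\Lambda_{\beta\gamma}[A]=\Lambda_\gamma[B]=\Lambda_\gamma[B^2]+\tfrac14\Lambda_\gamma[A']. \tag{6.6}$$

Let $\bar B$ be the part of $B$ of Hermite degree at most $D/2$, and let $E=B-\bar B$. The polynomial $\mu^\intercal\bar B^2\mu=\|\bar B\mu\|^2$ is nonnegative and has degree at most $D$ in $G$. Hence $\Lambda_\gamma[\bar B^2]\ge0$ by (6.4).

Write $T_\beta=T_{\sqrt\beta}T_{\sqrt\beta}$. Each entry of $E$ is the image under $T_{\sqrt\beta}$ of a function of $L^2$ norm at most $\beta^{D/4}=\rho^K$. Hypercontractivity gives $\|E_{ij}\|_{2\theta'}\le\rho^K$. The entries of

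$$B^2-\bar B^2=BE+EB-E^2$$

therefore have $L^{\theta'}$ norm at most $3N\rho^K$. By (6.5), $\Lambda_\gamma[B^2]\ge-CN^3\rho^K$.

Starting from $\rho=\beta^K$, apply (6.6) $K$ times, and bound the last remainder by (6.5). The result is

$$\Lambda_\rho[A]\ge-CN^3\rho^K-CN^24^{-K}=-o(1). \qquad ∎$$

*Proof of Theorem 6.1(ii).* The identity matrix is a strictly feasible moment matrix. By semidefinite duality, there is $X(G)\succeq0$ such that

$$w(G)-H(G,x)=\mu(x)^\intercal X(G)\mu(x)\quad\text{on }\{\pm1\}^q.$$

Choose the solution of least norm, which is measurable in $G$. Averaging over $x$ gives

$$\operatorname{Tr}X(G)\le w(G)\le\|G\|_{\rm op}^2/q.$$

Let $\chi$ be the indicator of $\|G\|_{\rm op}^2\le2q$. This event has probability at least $1-e^{-c_0q}$. Lemma 6.3, applied to $A=\chi X/2$, yields

$$\Lambda_\rho(\chi w)\ge\Lambda_\rho(\chi H)-o(1).$$

By Lemma 6.2, the left side is $\mathbb E[\chi w]+o(1)$. The coefficients of $(1-\chi)H$ have exponentially small $L^2$ norms, so $\Lambda_\rho(\chi H)=\Lambda_\rho(H)+o(1)$. By (6.4) and the inequality $\|G^\intercal x\|^2\ge\langle G^\intercal x,\xi\rangle^2$,

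$$\Lambda_\rho(H)\ge\rho^2(\mathbb E|t|)^2\ge\rho^2(1-\varepsilon).$$

Since $\rho$ and $\varepsilon$ were arbitrary, $\liminf\mathbb E[\chi w]\ge1$. On the other hand, $0\le\chi w\le2$, and $w\le\|G\|_{\rm op}^2/q\to1$ in probability. Hence $w\to1$ in probability.

Let $P$ project onto the column space of $G$. Since $P\succeq GG^\intercal/\|G\|_{\rm op}^2$, w.h.p. some $L$ of order $d$ satisfies $\operatorname{Tr}(PR(L))=(1-o(1))q$. This column space is uniformly distributed, so the same holds when $P$ projects onto the leading $k$ eigenvectors of $J$. For that choice,

$$\tau_k(L)=1-o(1),\qquad\langle J,R(L)\rangle=(2-o(1))q.$$

Now apply (2.1). ∎

## 7. Conclusions and future work.

For dense Gaussian BQPs, passing from the first to the second order leaves the asymptotic optimal value unchanged. It raises the rank needed for a fixed small error from a constant to at least a constant times $(q/\log q)^{1/3}$. Constant or logarithmic factorization sizes therefore cannot suffice on this benchmark for large $q$. Our bounds remain well below the matrix size $\Theta(q^2)$, so factorization may still save memory. Three questions remain open.

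- What is the least rank of $R(L)$ that gives value $2-o(1)$ at order two? Theorem 5.1 and [9] place its exponent between $1/3$ and $2/3$.
- Our proofs bound the rank of the block $R(L)$. Must the full moment matrix of fixed order $d$ have rank $q^{\Omega(d)}$?
- Does Theorem 6.1(i) have an analogue at order two? The present proof uses sixth moments.
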